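\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BM}{\mathsf{BM}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\val}{\mathsf{val}}

\title{Clairvoyant Players, Random Streams\\ and Banach-Mazur Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The players of a stochastic game are not supposed to know how future coins will fall. We ask whether this secrecy is needed. We show that in every turn-based stochastic game with countably many states and actions and a Borel win-or-lose objective, all the coins can be tossed before the play and shown to both players without changing the value. To this end, the coins on different branches are correlated in a way that depends on the game.

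For almost-sure winning in finite parity games, we then determine how many independent random streams a simulation of Nature needs in order to withstand an adversary who knows their contents. We prove that $k$ streams suffice if and only if the controller wins a Banach-Mazur game with $k$ levels. Equivalently, she can almost surely enforce a subset of her objective that is recognised by a deterministic parity automaton with priorities $1,\dots,2k$. The least such $k$ is computable in polynomial space, and every positive integer occurs. One stream corresponds exactly to the order of quantifiers that Oualhadj, Tible and Varacca set aside because it does not match ordinary stochastic games.
\end{abstract}

\section{Introduction}

The synthesis of a reactive system is commonly phrased as a game on a graph between a controller, \emph{Eve}, and a hostile environment, \emph{Adam}. In a stochastic game a third participant, \emph{Nature}, resolves part of the choices by tossing coins. Eve then looks for a strategy that meets her objective with the highest possible probability, ideally with probability~1.

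This model assumes that nobody knows the outcome of a coin before it is used. The assumption fails when the random numbers come from a table, or from a generator whose seed has leaked. A player who knows them, whom we call \emph{clairvoyant}, can postpone a risky move until he sees that it will succeed. How much he gains depends on something that the game does not specify, namely how the coins on different branches of the game are related.

The same difficulty appears in the topological approach to Nature. On finite Markov chains, an $\omega$-regular property has probability~1 exactly when it is co-meager~\cite{Sta97,VV12}. The coins can thus be replaced by two players, \emph{Banach} and \emph{Mazur}, who hold the lead in turn. This was extended to Markov decision processes by Asarin, Chane-Yack-Fa and Varacca~\cite{ACV10}, and to two-player parity games by Oualhadj, Tible and Varacca~\cite{OTV18}. Carayol and Serre~\cite{CS20} study the topological semantics on infinite arenas. In~\cite{OTV18} it is essential that Banach chooses his strategy after Adam. If he chooses first, Adam can wait until Banach has given up the lead, and the correspondence with almost-sure winning is lost.

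Foresight has been studied elsewhere for a \emph{given} source of randomness. Examples are the offline adversaries of competitive analysis~\cite{BBKTW94} and the clairvoyant scheduler of Coppersmith, Tetali and Winkler~\cite{CTW93}. Independent coins on different branches underlie Mio's games for the probabilistic $\mu$-calculus~\cite{Mio12}. In stochastic control, the advantage of a clairvoyant player can be cancelled by adding a penalty to the payoff~\cite{BSS10}. We leave the payoff and the transition probabilities untouched, and ask whether the source can be \emph{designed} so that foresight is useless. To our knowledge this question has not been considered for games on graphs.

We prove two theorems. The first says that such a source exists for every countable turn-based game with a Borel objective (cf.\ Theorem~\ref{thm:commit}). Such a game is therefore a lottery over games without chance, and its value is the probability of drawing one that Eve wins.

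The second concerns almost-sure winning in finite parity games, when Nature is implemented as in an ordinary program: each round consumes a fresh number from one of $k$ random streams. Eve can withstand a clairvoyant Adam with $k$ streams if and only if she wins a Banach-Mazur game with $k$ levels, in which no probabilities appear (cf.\ Theorem~\ref{thm:transfer}). The least such $k$ turns out to be a parity index. It is computable, one stream for each pair of priorities always suffices, and this bound is tight (cf.\ Corollary~\ref{cor:number}). By contrast, checking a given simulation with two streams is undecidable (cf.\ Proposition~\ref{prop:undec}). For $k=1$ we obtain a transfer theorem for the order of quantifiers set aside in~\cite{OTV18} (cf.\ Corollary~\ref{cor:one}).

\section{Preliminaries}

\subsection{Stochastic games}

\paragraph{Games and plays}
A \emph{stochastic game} $\G$ has a countable set $S$ of states, each owned by Eve or by Adam, an initial state $s_0$, and a countable nonempty set $A$ of actions. For each state $s$ and action $a$ it has a probability distribution $\calP(s,a)$ on $S$. The states in the support of $\calP(s,a)$ are the \emph{successors} of $(s,a)$. The game is \emph{finite} if $S$ and $A$ are.

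In a \emph{round}, the owner of the current state chooses an action and Nature chooses a successor. A \emph{play} is an infinite sequence $s_0a_0s_1a_1\cdots$ built in this way. A \emph{history} is a prefix of a play that ends in a state. If $h$ ends in $s$, we write $\calP(h,a)$ for $\calP(s,a)$, and we say that the owner of $s$ owns~$h$.

\paragraph{Strategies and values}
A \emph{strategy} of a player maps the histories that this player owns to actions. It is \emph{positional} if it depends only on the last state, and it has \emph{finite memory} if a finite automaton computes it. Strategies $\sigma$ of Eve and $\tau$ of Adam induce a probability measure $\Prob^{\sigma,\tau}$ on plays.

An \emph{objective} is a Borel set $\Phi$ of plays. Eve wins the plays in $\Phi$ and Adam wins the others. The \emph{value} of the game is
\[
\val=\sup_\sigma\inf_\tau\Prob^{\sigma,\tau}(\Phi)=\inf_\tau\sup_\sigma\Prob^{\sigma,\tau}(\Phi),
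\]
where the equality is due to Martin~\cite{Mar98}. A strategy is \emph{optimal} if it attains the outer supremum or infimum. Eve \emph{wins almost surely} if some $\sigma$ satisfies $\Prob^{\sigma,\tau}(\Phi)=1$ for all~$\tau$.

\subsection{Banach-Mazur games}

In the four-player game of~\cite{OTV18}, the successors are chosen by Banach, who helps Eve, and by Mazur, who helps Adam. These two hold the \emph{lead} in turn, starting with Mazur. A player who receives the lead makes at least one move, and his strategy must pass the lead after finitely many moves, whatever the others do. The strategies of Eve and Adam do not see who has the lead.

Let $\bar\sigma$ and $\bar\tau$ range over the strategies of Banach and Mazur. It is shown in~\cite{OTV18} that, on finite parity games, almost-sure winning corresponds to winning with the prefix $\exists\sigma\,\forall\tau\,\exists\bar\sigma\,\forall\bar\tau$. We say that Eve and Banach \emph{win openly} if they win with the prefix $\exists\sigma\,\exists\bar\sigma\,\forall\tau\,\forall\bar\tau$. This means that, for some $\sigma$ and $\bar\sigma$, Eve wins every play that respects them and in which the lead changes infinitely often.

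\subsection{Parity games}

A \emph{parity game} assigns to each state a positive integer, its \emph{priority}. The objective $\Par$ consists of the plays in which the largest priority seen infinitely often is even. A \emph{deterministic parity automaton} is a finite automaton with priorities on its states. It reads a play round by round and accepts by the same rule.

We use the following classical results. The first three concern games of perfect information without chance.

\begin{theorem}\label{thm:known}\leavevmode
\begin{enumerate}
\item[(i)] In a game with a Borel objective and arbitrary sets of moves, one of the players has a winning strategy~\cite{Mar75}, \cite[Theorem~20.5]{Kec95}.
\item[(ii)] On a finite graph with an $\omega$-regular objective, the winner has a finite-memory winning strategy~\cite{BL69}.
\item[(iii)] On a finite graph, if Eve wins with a Rabin objective then she has a positional winning strategy~\cite{Zie98}.
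\item[(iv)] If Eve wins a finite stochastic parity game almost surely, then she does so with a positional strategy~\cite{CJH03,Zie04}.
\end{enumerate}
\end{theorem}

\section{Games with clairvoyant players}

\subsection{Tossing the coins in advance}

A \emph{strategy of Nature} is a function $\nu$ that maps each history $h$ and action $a$ to a successor. A history $s_0a_0\cdots s_n$ \emph{respects} $\nu$ if $\nu(s_0a_0\cdots s_i,a_i)=s_{i+1}$ for all $i<n$.

\begin{definition}
A \emph{realisation} of $\G$ is a random strategy $\nu_\omega$ of Nature, defined on a complete probability space of \emph{seeds} $\omega$, such that every history $s_0a_0\cdots s_n$ respects $\nu_\omega$ with probability $\prod_{i<n}\calP(s_i,a_i)(s_{i+1})$. We write $\G_\omega$ for the game without chance in which Nature follows~$\nu_\omega$.
\end{definition}

Players who do not see the seed cannot tell realisations apart, since any $\sigma$ and $\tau$ produce a play with law $\Prob^{\sigma,\tau}$. The classical realisation, due to Kuhn~\cite{Kuh53}, makes all the choices $\nu_\omega(h,a)$ independent.

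A strategy \emph{wins} $\G_\omega$ if it wins against all strategies of the opponent in that game. The probability that a fixed $\sigma$ wins $\G_\omega$ is thus what $\sigma$ guarantees against a clairvoyant Adam. This event is measurable, because it is a co-analytic condition on $\nu_\omega$. If both players are clairvoyant, the relevant event is that Eve has some winning strategy in~$\G_\omega$.

\subsection{Random streams}

\begin{definition}
A \emph{$k$-stream simulation} assigns to each history $h$ and action $a$
\begin{itemize}
\item a number $\ell(h,a)\in\{1,\dots,k\}$, and
\item a partition of $[0,1)$ into Borel \emph{cells}, one for each successor $s$, where the cell of $s$ has measure $\calP(h,a)(s)$.
\end{itemize}
A seed consists of $k$ infinite sequences, the \emph{streams}, whose entries are independent and uniform in $[0,1)$. When $a$ is played after $h$, Nature reads the first unread entry of stream $\ell(h,a)$ and moves to the successor whose cell contains it. The simulation has \emph{finite memory} if a finite automaton computes the stream and the partition from $h$ and~$a$.
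\end{definition}

Distinct rounds of a history read distinct entries, so a simulation is a realisation. A simple instance, for a finite game, is given by \emph{dated coins}: for each round number $n$ and each pair $(s,a)$, a successor is drawn independently. This is a one-stream simulation in which the $n$th entry encodes all the draws for round~$n$.

\begin{example}\label{ex:wait}
The following game is used in~\cite{OTV18}, where it is adapted from~\cite{ACV10}. Adam owns $s_0$, which has priority~1. Action $a$ takes him to a state of priority~2 and then back to $s_0$. Action $b$ tosses a fair coin. On heads he enters a sink of priority~2, and on tails he visits a state of priority~3 and returns to $s_0$. Eve wins almost surely.

With dated coins, a clairvoyant Adam plays $b$ exactly when the coin shows tails, and he wins almost surely. Now reserve a second stream for the action $b$ in $s_0$, with a fixed partition. Waiting no longer changes the next coin. Adam must either stop playing $b$ or reach the first heads in that stream, so he loses almost surely.
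\end{example}

\subsection{Banach-Mazur games with $k$ levels}

We now define a two-player game of perfect information without probabilities. Eve plays for Banach and Adam plays for Mazur, as in the reductions of~\cite{CJH03,CS20}.

\begin{definition}
Let $\G$ be a finite parity game and let $k\ge1$. A round of the game $\BM_k(\G)$ has four steps.
\begin{enumerate}
\item The owner of the current state chooses an action.
\item Eve announces the \emph{level} of the round, a number in $\{1,\dots,k\}$.
\item Adam either chooses the successor himself (a \emph{Mazur round}) or lets Eve choose it (a \emph{Banach round}).
\item Eve may \emph{mark} the round.
\end{enumerate}
The \emph{top level} of a play is the largest level announced infinitely often. Eve wins if both of the following hold.
\begin{enumerate}
\item[(W1)] Infinitely many rounds of the top level are marked or are Mazur rounds.
\item[(W2)] If infinitely many rounds of the top level are marked, then the underlying play of $\G$ is in~$\Par$.
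\end{enumerate}
\end{definition}

A mark means that Banach has completed a turn at that level. Condition (W1) forces him to complete his turn unless he is interrupted. Condition (W2) says that infinitely many completed turns are enough to win. The game $\BM_k(\G)$ is played on a finite graph and its objective is $\omega$-regular.

\section{Main Theorems}

\subsection{A commitment theorem}

\begin{theorem}[Commitment theorem]\label{thm:commit}
Every stochastic game with countably many states and actions and a Borel objective has a realisation with the following properties.
\begin{enumerate}
\item[(a)] With probability $\val$, Eve has a winning strategy in $\G_\omega$. With probability $1-\val$, Adam has one.
\item[(b)] For every $\varepsilon>0$, Eve and Adam have strategies that do not depend on $\omega$ and that win $\G_\omega$ with probability at least $\val-\varepsilon$ and $1-\val-\varepsilon$ respectively.
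\end{enumerate}
If an optimal strategy is given for one player or for both, the realisation can be chosen so that the given strategies satisfy (b) with $\varepsilon=0$.
\end{theorem}

Thus the seed can be shown to either player, or to both, and the value stays the same. The proof uses the following notion. For a function $v$ from histories to $[0,1]$, put $\bar v(h,a)=\sum_s\calP(h,a)(s)\,v(has)$.

\begin{definition}
A \emph{certificate} for a player is a function $v$ from histories to $[0,1]$ such that:
\begin{enumerate}
\item[(C1)] if $v(h)=0$, then $v$ vanishes on all extensions of $h$;
\item[(C2)] $\bar v(h,a)\ge v(h)$ holds for some $a$ if the player owns $h$, and for all $a$ otherwise;
\item[(C3)] the player wins every play along which $v$ stays positive.
\end{enumerate}
A strategy of the player \emph{follows} $v$ if it always chooses an action as in (C2).
\end{definition}

The first proposition below is the content of Martin's proof in~\cite{Mar98}. The second one constructs the realisation.

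\begin{proposition}\label{prop:martin}
There are certificates $v_1\le v_2\le\cdots$ for Eve and $u_1\le u_2\le\cdots$ for Adam such that $v_n(s_0)\to\val$ and $u_n(s_0)\to1-\val$.
\end{proposition}

\begin{proposition}\label{prop:coupling}
Let $v_1\le v_2\le\cdots$ be certificates for Eve and $u_1\le u_2\le\cdots$ certificates for Adam. There is a realisation, together with a random variable $U$ uniform in $[0,1)$, such that for all~$n$:
\begin{itemize}
\item if $U<v_n(s_0)$, then every strategy that follows $v_n$ wins $\G_\omega$;
\item if $U\ge1-u_n(s_0)$, then every strategy that follows $u_n$ wins $\G_\omega$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:commit}]
Apply Proposition~\ref{prop:coupling} to the certificates of Proposition~\ref{prop:martin}. Eve wins $\G_\omega$ when $U<\val$ and Adam wins it when $U>\val$, which gives (a). Strategies that follow $v_n$ and $u_n$ for large $n$ give~(b).

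Suppose that an optimal strategy $\sigma$ is given. Let $\Phi_\sigma$ be the set of plays in $\Phi$ that respect $\sigma$. This objective also has value $\val$. Take for $v_n$ the certificates that Proposition~\ref{prop:martin} provides for $\Phi_\sigma$. They are certificates for $\Phi$ as well, and we check that $\sigma$ follows them.

Let Eve own $h$. If $v_n(h)=0$, every action satisfies (C2). Otherwise let $a$ satisfy (C2). By (C1) and (C2), $ha$ is a prefix of a play along which $v_n$ stays positive. This play is in $\Phi_\sigma$, so $a=\sigma(h)$. Hence $\sigma$ follows every $v_n$, and it wins $\G_\omega$ whenever $U<\val$. An optimal strategy of Adam is handled in the same way, through the choice of the~$u_n$.
\end{proof}

\begin{remark}
The restriction to two outcomes is needed. Let Eve choose between a sure payoff of $1/2$ and a fair lottery between $0$ and $1$. The value is $1/2$, but in every realisation a clairvoyant Eve expects~$3/4$.
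\end{remark}

\subsection{Certificates}

\begin{lemma}\label{lem:cert}
The maximum of two certificates for the same player is a certificate. A strategy that follows a certificate $v$ wins from any history $h$ with probability at least $v(h)$, against every strategy of the opponent. In particular $v+u\le1$ whenever $v$ is a certificate for Eve and $u$ is one for Adam.
\end{lemma}

\begin{proof}
Conditions (C1) and (C2) pass to the maximum. If the maximum stays positive along a play, then by (C1) so does one of the two certificates, which gives (C3).

When the player follows $v$, the successive values of $v$ form a submartingale in $[0,1]$. At any later time, $v$ is therefore positive with probability at least $v(h)$. These events decrease with time by (C1), and their intersection is winning by~(C3).
\end{proof}

We include Martin's argument, since we need it for countable sets of actions and in terms of certificates.

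\begin{proof}[Proof of Proposition~\ref{prop:martin}]
Let $x_0\in(0,1]$ and consider the following game without chance. In round $n\ge0$, at a history $h$ and with a current number $x_n>0$, the owner of $h$ chooses an action $a$. Eve then chooses $y:S\to[0,1]$ with $\sum_s\calP(h,a)(s)\,y(s)\ge x_n$. Adam answers with a successor $s$ such that $y(s)>0$, and $x_{n+1}=y(s)$. Eve wins if the resulting play of $\G$ is in $\Phi$. By Theorem~\ref{thm:known}(i), one of the players has a winning strategy.

Suppose that Eve has one. Each history $h$ underlies at most one position consistent with it. Let $v(h)$ be the current number in that position, or $0$ if there is no such position. Then $v$ is a certificate for Eve with $v(s_0)=x_0$.

Suppose that Adam has one, and let $\varepsilon>0$. We attach to some histories a position consistent with his strategy, starting with the initial position at $s_0$. If $h$ has $n$ rounds and its position has current number $x_n$, we put
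\[
u(h)=\max(0,\,1-x_n-\varepsilon2^{-n}).
\]
We put $u(h)=0$ if $h$ has no position, and we continue only from histories with $u(h)>0$. Let $h$ be such a history. Let $a$ be the action of Adam's strategy if he owns $h$, and any action otherwise. Define $z(s)$ as the infimum of $y(s)$ over the legal moves $y$ that Adam answers with $s$, with $z(s)=1$ if there is no such move.

We claim that $\sum_s\calP(h,a)(s)\,z(s)\le x_n$. Otherwise $y=\max(0,z-\delta)$ is legal for some $\delta>0$. Adam's answer $s$ to this move satisfies $z(s)\le y(s)=z(s)-\delta$, which is absurd.

For each $s$ with $z(s)<1$, choose a move $y$ answered with $s$ and such that $y(s)\le z(s)+\varepsilon2^{-n-1}$. Attach the resulting position to $has$. Then $u(has)\ge1-z(s)-\varepsilon2^{-n}$ for every successor $s$, so the claim gives $\bar u(h,a)\ge u(h)$. A play along which $u$ stays positive underlies a play consistent with Adam's winning strategy. Thus $u$ is a certificate for Adam, and $u(s_0)\ge1-x_0-\varepsilon$.

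Since $x_0$ and $\varepsilon$ are arbitrary, $\sup_v v(s_0)+\sup_u u(s_0)\ge1$. By Lemma~\ref{lem:cert} the two suprema are at most $\val$ and $1-\val$, so they equal these numbers. Taking finite maxima yields increasing sequences.
\end{proof}

The realisation combines two familiar devices, the quantile coupling and Doob's conditioning of a Markov chain. A uniform number travels with the play. All the actions available at a history share it, and Nature's move is conditioned so as to preserve its place among the values of the certificates.

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Put $v_0=u_0=0$. For a history $h$ and $n\ge1$, let
\[
I_n(h)=[v_{n-1}(h),\,v_n(h)),\qquad I_{-n}(h)=[1-u_n(h),\,1-u_{n-1}(h)).
\]
These intervals are disjoint by Lemma~\ref{lem:cert}. Let $I_0(h)$ be the rest of $[0,1)$. Define $I_j(h,a)$ in the same way from the numbers $\bar v_n(h,a)$ and $\bar u_n(h,a)$. Writing $|\cdot|$ for Lebesgue measure, we have
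\begin{equation}\label{eq:avg}
|I_j(h,a)|=\sum_s\calP(h,a)(s)\,|I_j(has)|\qquad(j\in\mathbb Z).
\end{equation}
For $j\ne0$ this follows from the definitions. It then holds for $j=0$ because both sides sum to~$1$ over~$j$.

We construct $\nu$ by induction on the length of histories, together with a number $U_h$ for each history $h$ that respects $\nu$. Let $U_{s_0}=U$. Suppose that $h$ respects $\nu$. For each action $a$, let $j$ be the index with $U_h\in I_j(h,a)$. Using fresh independent randomness, set $\nu(h,a)=s$ with probability
\[
\frac{\calP(h,a)(s)\,|I_j(has)|}{|I_j(h,a)|},
\]
and then draw $U_{has}$ uniformly in $I_j(has)$. By~\eqref{eq:avg} these probabilities sum to~$1$. At histories that do not respect $\nu$, let $\nu$ choose some fixed successor.

We show by induction that $U_h$ is uniform, conditionally on $h$ respecting $\nu$. Assume this for $h$. Then the denominator above is almost surely positive, and we discard the exceptional null set. For a Borel set $B\subseteq[0,1)$, the conditional probability that $\nu(h,a)=s$ and $U_{has}\in B$ is
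\[
\sum_j\calP(h,a)(s)\,|B\cap I_j(has)|=\calP(h,a)(s)\,|B|.
\]
This proves the induction step. It also shows that $\nu$ is a realisation.

Now let $U<v_n(s_0)$, and consider a play that respects $\nu$ and a strategy following $v_n$. Suppose that $U_h<v_n(h)$ and that the play continues with $a$ and $s$. By (C2) we have $U_h<\bar v_n(h,a)$, so the index $j$ lies in $\{1,\dots,n\}$. Hence $U_{has}<v_n(has)$. Thus $v_n$ stays positive along the play, and Eve wins it. Symmetrically, the inequality $U_h\ge1-u_n(h)$ is preserved when Adam follows $u_n$. It implies $u_n(h)>0$, since $U_h<1$.
\end{proof}

\subsection{A transfer theorem}

The realisation above carries a hidden real number through the play. We now turn to simulations, in which each coin is a fresh entry of a stream.

\begin{theorem}[Transfer theorem]\label{thm:transfer}
Let $\G$ be a finite stochastic parity game and let $k\ge1$. The following are equivalent.
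\begin{enumerate}
\item[(1)] For every $\varepsilon>0$, there are a $k$-stream simulation and a strategy of Eve that wins $\G_\omega$ with probability at least $1-\varepsilon$.
\item[(2)] There are a finite-memory $k$-stream simulation and a finite-memory strategy of Eve that wins $\G_\omega$ with probability~$1$.
\item[(3)] Eve wins $\BM_k(\G)$.
\item[(4)] Eve wins $\G$ almost surely for some objective $\Psi\subseteq\Par$ that is recognised by a deterministic parity automaton with priorities in $\{1,\dots,2k\}$.
\end{enumerate}
\end{theorem}

In (1) and (2), Eve's strategy does not depend on the seed. In (1), neither the strategy nor the simulation is required to have finite memory. The theorem rests on three propositions.

\begin{proposition}\label{prop:sound}
If Eve wins $\BM_k(\G)$, then (2) and (4) hold.
\end{proposition}

\begin{proposition}\label{prop:index}
If Eve almost surely wins a finite parity game $\G$ with priorities in $\{1,\dots,2k\}$, then she wins $\BM_k(\G)$.
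\end{proposition}

\begin{proposition}\label{prop:complete}
If Adam wins $\BM_k(\G)$, then there is $\delta>0$ such that, in every $k$-stream simulation, every strategy of Eve wins $\G_\omega$ with probability at most $1-\delta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Clearly (2) implies (1). Proposition~\ref{prop:complete} and the determinacy of $\BM_k(\G)$ show that (1) implies (3). By Proposition~\ref{prop:sound}, (3) implies (2) and (4).

Assume (4), and let $\G'$ be the product of $\G$ with the automaton, equipped with the priorities of the automaton. By Proposition~\ref{prop:index}, Eve wins $\BM_k(\G')$. The automaton is deterministic and $\Psi\subseteq\Par$, so the same strategy wins $\BM_k(\G)$.
\end{proof}

From now on, $p$ denotes the least positive transition probability of~$\G$.

\subsection{Winning strategies for Eve}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
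Fix a finite-memory winning strategy of Eve in $\BM_k(\G)$. Let $N$ exceed the number of pairs formed by a state of $\G$ and a memory state. Every play consistent with the strategy has the following property.
\begin{quote}
$(*)$ If a stretch of consecutive rounds has no level above $i$, and contains $N$ rounds of level $i$ but no Mazur round of level $i$, then it contains a marked round of level~$i$.
\end{quote}
Indeed, two of these $N$ rounds begin with the same state and memory. If none were marked, Adam could repeat forever the segment that leads from the first to the second, and (W1) would fail.

We use the strategy in $\G$ as follows. In each round, call \emph{proposal} the successor that the strategy would choose in a Banach round. Eve treats the round as a Banach round if the actual successor is the proposal, and as a Mazur round otherwise. This defines, with finite memory, a strategy $\sigma$ in $\G$. It also gives a level, a proposal and possibly a mark to each round of a play that respects~$\sigma$.

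Let the simulation use stream $i$ in the rounds of level $i$, and let the cell of the proposal contain $[0,p)$. On histories that do not respect $\sigma$, use stream~$1$ and fixed partitions.

Almost surely, each stream contains infinitely many runs of $N$ consecutive entries below $p$. Fix such a seed and a play of $\G_\omega$ that respects $\sigma$. Let $i$ be its top level. The play reads all of stream $i$, so by $(*)$ it has infinitely many marked rounds of level $i$. By (W2) it is in $\Par$. This proves~(2).

For (4), let $\Psi$ be the set of plays that respect $\sigma$ and have infinitely many marked rounds of the top level. Then $\Psi\subseteq\Par$ by (W2). We have just seen that $\sigma$ wins $\G_\omega$ for the objective $\Psi$ with probability~$1$, so it wins $\G$ almost surely for $\Psi$. A deterministic automaton recognises $\Psi$ by running Eve's memory. After a round of level $i$, it has priority $2i$ if the round is marked and $2i-1$ otherwise. If $\sigma$ is disobeyed, it enters a sink of priority~$1$.
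\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
Let $\sigma$ be a positional almost-surely winning strategy. We consider only the pairs $(s,a)$ that occur in plays respecting $\sigma$. An \emph{end component} is a nonempty set of such pairs whose graph is strongly connected and whose states include all successors of its pairs~\cite{BK08}. Adam can reach any end component with positive probability, stay in it, and almost surely visit all its states infinitely often. Hence the largest priority in every end component is even.

The \emph{level} of a pair is the least $i<k$ such that the pair lies in an end component with priorities at most $2i$. It is $k$ if there is no such $i$. Notice that the state of a pair of level $i$ has priority at most $2i$. We call the pair \emph{critical} if this priority is less than~$2i$.

Fix $i$. The pairs of level less than $i$ split into maximal end components with priorities at most $2i-2$, and these have disjoint sets of states. Call \emph{$i$-classes} these sets of states, together with the singletons of the remaining states. A pair of level less than $i$ never leads out of its $i$-class.

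We claim that every nonempty union $Y$ of $i$-classes contains a class in which every critical pair of level $i$ has a successor outside $Y$. Otherwise, choose in each class of $Y$ a critical pair of level $i$ with all its successors in $Y$, and add the pairs of level less than $i$ at states of $Y$. A bottom strongly connected component of the resulting graph is an end component. Its states form a union of classes, so it contains one of the chosen pairs. Its priorities are all less than $2i$, and the largest is even, so they are at most $2i-2$. This is impossible for $i=1$, and for $i>1$ it contradicts the level of the chosen pair.

Starting from $Y=S$, we use the claim to remove the $i$-classes one at a time, and we number them in that order. Every critical pair of level $i$ then has a successor in an $i$-class with a smaller number.

In $\BM_k(\G)$, Eve follows $\sigma$ and announces the level of the current pair. In a Banach round at a critical pair, she chooses a successor as above. She marks exactly the rounds whose pair is not critical.

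Consider a play with top level $i$. If (W1) failed, then from some point on the number of the $i$-class would decrease in every round of level $i$ and stay the same in all other rounds, which is impossible. Moreover, all priorities are eventually at most $2i$, and a marked round of level $i$ starts in a state of priority $2i$. Hence (W2) holds.
\end{proof}

\subsection{From streams to levels}

We come to the hardest implication. It is known that a Banach-Mazur strategy with moves of bounded length gives information about probabilities~\cite{VV12,BHM15}. Here the streams may be read in any order and at unrelated speeds. We cut each stream into long zones, and we choose the levels so that Mazur controls only a bounded number of entries in each zone. The rule for the levels is a delayed form of the latest appearance record of~\cite{GH82}.

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
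Fix a finite-memory winning strategy of Adam in $\BM_k(\G)$. Let $L$ be the number of pairs formed by a state of $\G$ and a memory state. Every play consistent with this strategy has the following property.
\begin{quote}
$(**)$ A stretch of consecutive rounds with no level above $i$ and no marked round of level $i$ contains at most $L$ Mazur rounds of level~$i$.
\end{quote}
Otherwise two such Mazur rounds begin with the same state and memory. By repeating forever the segment that leads from the first to the second, Eve would satisfy (W1), and (W2) would hold vacuously.

Put
\[
b=2^k(2L+1),\qquad \delta_n=2^{-n-1}p^{kbn}\quad(n\ge1),\qquad \delta=\delta_1.
\]
Consider a $k$-stream simulation and a strategy $\sigma$. Let $B$ be the set of seeds $\omega$ for which $\sigma$ does not win $\G_\omega$. Suppose toward a contradiction that $B$ has measure less than $\delta$. We shall construct a play of $\BM_k(\G)$ that defeats Adam's strategy.

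\paragraph{Zones}
Cover $B$ by a sequence of Borel sets, each depending on finitely many entries, whose measures sum to less than $\delta_1$. The tails of this sum tend to~$0$. By grouping consecutive sets, we therefore obtain
\[
B\subseteq C_1\cup C_2\cup\cdots,
\]
where $C_n$ depends on finitely many entries and has measure at most $\delta_n$. Choose $0=N_0<N_1<\cdots$ such that $C_n$ depends only on the first $N_n$ entries of each stream. The \emph{$n$th zone} of a stream consists of its positions $N_{n-1}+1,\dots,N_n$.

\paragraph{Eve's behaviour}
Eve plays against Adam's strategy, and while doing so she writes a random seed $X$. She chooses her actions by $\sigma$. If $a$ is played after the history $h$, we say that the round \emph{uses} stream $\ell(h,a)$, and Eve writes the next entry of that stream.
\begin{itemize}
\item In a Banach round, she draws the entry uniformly in $[0,1)$ and chooses the successor whose cell contains it.
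\item In a Mazur round, she draws the entry uniformly in the cell of the successor that Adam has chosen.
\end{itemize}
Entries that are never written are drawn uniformly and independently at the end. The resulting play of $\G$ respects both $\sigma$ and~$\nu_X$.

It remains to give the levels and the marks. A stream \emph{completes a zone} in the round where the last entry of that zone is written. At the start of a round, a nonempty set $J$ of streams is \emph{active} in either of two cases:
\begin{itemize}
\item $J$ is the set of all streams;
\item every stream in $J$ has completed a zone after the last round that used a stream outside $J$ (or since the beginning, if there is no such round).
\end{itemize}
The active sets form a chain. Indeed, if $J$ and $J'$ were active with $j\in J\setminus J'$ and $j'\in J'\setminus J$, then each of $j$ and $j'$ would have been used after the last use of the other.

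The \emph{scope} of a round is the least active set $J$ that contains the stream used in that round. Eve announces the level $|J|$. She marks the round if every stream in $J$ has completed a zone strictly between the previous marked round of level $|J|$ (or the beginning) and the present round.

\paragraph{The top level is marked infinitely often}
Let $J^*$ be the set of streams used infinitely often. Each of them completes infinitely many zones. So, from some round on, only streams in $J^*$ are used, $J^*$ is active, and every scope is contained in~$J^*$.

Take any later time $t$, and let $j$ be the stream in $J^*$ whose first use after $t$ comes last. At that use, every other stream of $J^*$ has been used more recently than $j$. Hence no proper subset of $J^*$ that contains $j$ is active, and the scope of this round is $J^*$. Thus the top level is $|J^*|$, and infinitely many rounds have scope $J^*$. By the marking rule, infinitely many of them are marked.

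\paragraph{At most $b$ entries of each zone are written in Mazur rounds}
Fix a stream $j$, one of its zones, and a set $J$ containing $j$. Consider the rounds of scope $J$ that write into this zone, and let $t$ and $t'$ be the first and the last of them.

Stream $j$ completes no zone in the rounds $t,\dots,t'-1$, and $J$ is active at the start of round $t'$. So none of the rounds $t,\dots,t'$ uses a stream outside $J$, and $J$ is active throughout. All these rounds therefore have level at most $|J|$, and those of level $|J|$ have scope $J$. At most one round of level $|J|$ among them is marked, because $j$ would have to complete a zone between two marks.

Applying $(**)$ on each side of this mark, we find at most $2L+1$ Mazur rounds of level $|J|$ between $t$ and $t'$. Summing over the sets $J$ gives the bound~$b$.

\paragraph{The seed can avoid $B$}
Fix $n$. Let $f_t$ be the probability that a seed lies in $C_n$ when the entries written before round $t$ are kept and all the others are drawn uniformly. Let $c_t$ be the number of Mazur rounds before round $t$ that wrote into one of the first $n$ zones of some stream. By the previous paragraph, $c_t\le kbn$.

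The action of round $t$, its level and Adam's decision are determined by the past. There are three cases.
\begin{itemize}
\item In a Banach round, the conditional expectation of $f_{t+1}$ is $f_t$, and $c_{t+1}=c_t$.
\item In a Mazur round that writes beyond the $n$th zone, $f_{t+1}=f_t$ and $c_{t+1}=c_t$.
\item In any other Mazur round, the new entry has density at most $1/p$. So the conditional expectation of $f_{t+1}$ is at most $f_t/p$, and $c_{t+1}=c_t+1$.
\end{itemize}
Hence $p^{c_t}f_t$ is a supermartingale, and its initial value is at most $\delta_n$. It follows that $\mathbb E f_t\le p^{-kbn}\delta_n=2^{-n-1}$ for all $t$.

The sequence $f_t$ is eventually constant, and its limit is the conditional probability that $X\in C_n$ given all the written entries. By dominated convergence, $\Prob(X\in C_n)\le2^{-n-1}$. Summing over $n$, we get $\Prob(X\in B)\le1/2$.

Consider an outcome with $X\notin B$. The strategy $\sigma$ wins $\G_X$, so the play is in $\Par$ and (W2) holds. Condition (W1) holds as well, since the top level is marked infinitely often. This contradicts the choice of Adam's strategy.
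\end{proof}

\subsection{The number of streams}

The \emph{stream number} of a finite parity game is the least $k$, if there is one, for which the conditions of Theorem~\ref{thm:transfer} hold.

\begin{corollary}\label{cor:number}
A finite parity game has a stream number if and only if Eve wins it almost surely. This number depends on the transition probabilities only through their supports, and it is computable in polynomial space. It is at most $k$ if the priorities lie in $\{1,\dots,2k\}$. For every $k\ge1$, some game with priorities in $\{2,\dots,2k\}$ has stream number exactly~$k$.
\end{corollary}

\begin{proof}
Condition (4) implies almost-sure winning. Taking $\Psi=\Par$ in (4) gives the converse and the upper bound. After renumbering the priorities, we may thus assume $k\le|S|$.

The game $\BM_k(\G)$ involves only the supports. It has polynomial size, and its objective is a Boolean formula of polynomial size in the statements that given vertices occur infinitely often. Such games can be solved in polynomial space~\cite{HD05}.

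For the lower bound, let the states be $2,\dots,2k$. All are owned by Adam, each is its own priority, and the initial state is~$2$. The actions are $1,\dots,k$. Action~$1$ leads to state~$2$, and action $i\ge2$ leads to $2i-1$ or $2i$ with probability $1/2$ each. Eve wins almost surely, because an action $i$ that is played infinitely often almost surely produces $2i$ infinitely often.

Let a deterministic parity automaton recognise a set $\Psi\subseteq\Par$ that has probability~$1$ under every strategy of Adam. We show, by a chain argument in the style of Wagner~\cite{Wag79}, that it has a priority of at least $2k$.

Each round is determined by the state it reaches, so we may take the letters to be $2,\dots,2k$. Restrict the automaton to the letters at most $m$, and consider a bottom strongly connected component of the result. If it is reachable in the full automaton, call it an \emph{$m$-component}. The largest priority in an $m$-component has the parity of $m$, for the following reasons.
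\begin{itemize}
\item Let $m$ be odd. A play that reaches the component, stays in it and takes all its transitions infinitely often is not in $\Par$. So it is rejected.
\item Let $m=2i$. Adam reaches the component with positive probability and then picks the actions $1,\dots,i$ uniformly at random. Almost surely he visits all its states infinitely often. This behaviour is a mixture of strategies, so the play is almost surely accepted.
\end{itemize}
Every $(m+1)$-component contains an $m$-component. By induction, the largest priority in an $m$-component is at least $m$. Taking $m=2k$ shows that (4) fails for $k-1$.
\end{proof}

Although one can decide whether a suitable simulation exists, one cannot decide whether a given simulation is suitable.

\begin{proposition}\label{prop:undec}
Given a finite parity game and a finite-memory two-stream simulation whose cells are rational intervals, it is undecidable whether some strategy of Eve wins $\G_\omega$ with probability~$1$.
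\end{proposition}

\begin{proof}
It is undecidable whether a nondeterministic two-tape finite automaton accepts all pairs of words over $\{0,1\}$~\cite{FR68}. We may assume that there is one initial state and that each transition reads one letter from one tape. From every accepting state, add a path to the initial state that reads $\#$ on the first tape and then $\#$ on the second.

The states of the game are those of this automaton, with priority~$1$, and a sink with priority~$2$. Adam owns them all, and his actions are the transitions. When he chooses a transition that reads tape $j$, the next entry of stream $j$ is decoded as $0$, $1$ or $\#$, according to the third of $[0,1)$ in which it lies. The transition is taken if it starts in the current state and reads this letter. Otherwise the play enters the sink.

Almost surely, the streams spell $w_1\#w_2\#\cdots$ and $w'_1\#w'_2\#\cdots$, and every pair of words occurs as some $(w_n,w'_n)$. For such a seed, Adam can avoid the sink if and only if the automaton accepts all pairs.
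\end{proof}

\subsection{One stream}

We finally return to the order of quantifiers set aside in~\cite{OTV18}.

\begin{corollary}\label{cor:one}
For a finite parity game, the following are equivalent.
\begin{enumerate}
\item[(a)] Eve and Banach win openly.
\item[(b)] The game has stream number~$1$.
\item[(c)] With dated coins, some strategy of Eve wins $\G_\omega$ with probability~$1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (a), with strategies $\sigma$ and $\bar\sigma$. In $\BM_1(\G)$, Eve follows $\sigma$ and keeps a record that attributes each round to Banach or to Mazur. The first round is attributed to Mazur. After a round attributed to Mazur, she starts a \emph{trial}: she pretends that Mazur has passed the lead, and she uses $\bar\sigma$ to choose the successors. The trial ends at the first round in which one of two things happens.
\begin{itemize}
\item The strategy $\bar\sigma$ would pass. Eve marks this round, and chooses any successor if she is asked to. She attributes the earlier rounds of the trial to Banach and this one to Mazur.
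\item The strategy $\bar\sigma$ would not pass, but Adam chooses the successor. Eve attributes the whole trial, including this round, to Mazur.
\end{itemize}
Every trial ends, because $\bar\sigma$ must eventually pass. So (W1) holds. If there are infinitely many marks, the record is a play that respects $\sigma$ and $\bar\sigma$ and in which the lead changes infinitely often. So (W2) holds, and (b) follows.

Assume (b). Take the strategy, the proposals and the number $N$ from the proof of Proposition~\ref{prop:sound}. By $(*)$ and (W2), every play consistent with that strategy that has infinitely many runs of $N$ consecutive Banach rounds is in $\Par$. Hence (a) holds: in each of his turns, Banach follows the proposals for $N$ rounds and then passes.

To obtain (c), cut the rounds into consecutive blocks of length $N$. Add to the positions of $\BM_1(\G)$ the round number modulo $N$ and a flag, which is up when the current block has had only Banach rounds so far. Give Eve the objective that either the play is in $\Par$ or only finitely many blocks end with the flag up. We have just seen that she wins this game. The objective is a Rabin condition, so she has a positional winning strategy by Theorem~\ref{thm:known}(iii).

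Use this strategy in $\G$ as in the proof of Proposition~\ref{prop:sound}. While the flag is up, the proposal depends only on the pair $(s,a)$ and on the round number modulo $N$. Almost surely, there are infinitely many blocks in which all $N|S||A|$ dated coins equal these proposals. Whatever Adam does, such a block ends with the flag up. Hence the play is in $\Par$, which proves~(c).

Finally, (c) implies (b) because dated coins form a one-stream simulation.
\end{proof}

\section{Conclusions}

In a turn-based game with a Borel win-or-lose objective, the coins need not be secret if they are correlated in the right way. For almost-sure winning in finite parity games, a few separate streams are enough, and a Banach-Mazur game tells exactly how many. The game of Example~\ref{ex:wait}, which separates the two orders of quantifiers in~\cite{OTV18}, has stream number~$2$. It is the first step of an infinite hierarchy.

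Two questions remain open. Theorem~\ref{thm:transfer} is qualitative, and we do not know whether the best probability that Eve can guarantee with $k$ streams is computable when it is less than~$1$. We also do not know the exact complexity of computing the stream number.

\end{document}
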